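# Three Minimax Rates for the Jump Channel of a Semiparametric Volatility Contagion Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately the transmission of signed jump variation between two markets can be estimated from $n$ days of $m$ intraday prices. We assume a daily contagion equation and a bounded second moment of the spot variance, but no parametric diffusion. Let $\alpha$ and $\beta$ be the coefficients of foreign integrated volatility and of one signed jump variation. We construct models with identically distributed data whose values of $\beta$ differ by a multiple of $r_m$. Here $r_m=m^{-1/2}$ if $\beta=0<\alpha$, $r_m=m^{-1}$ if $\beta/\alpha\in\{1/3,1\}$, and $r_m=m^{-3/4}$ for every other $\beta>0$. We then attain the rate $n^{-1/2}+r_m$, compared with the known $n^{-1/2}+m^{-1/4}$. The estimator requires bounded Poisson jumps that dominate a bounded noise, accuracy conditions on realized measures, and root-$n$ estimates of two nuisance slopes. The lower bounds hold under the same conditions.

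## 1 Introduction

A stock market that is closed while another one trades absorbs the foreign news when it reopens. Oh and Kim (2021) ask which part of the foreign session matters. In their contagion GARCH-Itô model, expected domestic volatility loads separately on foreign integrated volatility and on foreign positive and negative jump variation, a split motivated by Patton and Sheppard (2015). They report that the channel from the U.S. to China moved from integrated volatility to negative jumps during the trade war. Such a conclusion rests on separating jumps from continuous variation with discrete prices, so it is natural to ask how precise it can be made.

With $n$ days and $m$ prices per day, Oh and Kim obtain the rate $n^{-1/2}+m^{-1/4}$, and asymptotic normality when $n^2/m\to0$. The same rate appears for the realized and overnight GARCH-Itô models (Song et al., 2021; Kim et al., 2022). These arguments rest on the daily recursion and on moment conditions. The term $m^{-1/4}$ is the error of a realized measure on one day, and such errors can cancel across days. Kim et al. (2022, Remark 6) suggest that $n/m\to0$ may suffice. Song (2026) proves this for a network recursion without jump regressors, assuming conditionally centered leading errors. In autoregressions, instrumental variables can remove the effect of measurement error altogether (Hansen and Lunde, 2014).

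This paper shows that the effect cannot be removed for a jump channel, and determines how much of it remains. We keep the contagion equation and the fourth moment condition on spot volatility, and leave the intraday dynamics and the own-market term unspecified. Under the conditions on jumps, noise and realized measures in Assumption 1, and with two nuisance slopes known or root-$n$ estimable, the local minimax rate for $\beta$ is $n^{-1/2}+r_m$:

| Coefficients | $r_m$ | Root-$n$ estimation is possible exactly when |
|---|---|---|
| $\beta=0<\alpha$ | $m^{-1/2}$ | $n=O(m)$ |
| $\beta>0,\ \beta\notin\{\alpha/3,\alpha\}$ | $m^{-3/4}$ | $n=O(m^{3/2})$ |
| $\beta>0,\ \beta\in\{\alpha/3,\alpha\}$ | $m^{-1}$ | $n=O(m^2)$ |

The obstruction is a burst of continuous variation that ends before the next price is recorded. The two exceptional ratios come from the Brownian martingales $B_t^2-t$ and $B_t^3-3tB_t$. A separate construction, with a specially chosen jump law, gives the $m^{-1/2}$ obstruction at the contagion GARCH-Itô model itself, for arbitrary GARCH persistence.

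Several studies concern the confusion of jumps with volatility. Christensen et al. (2014) document that volatility bursts are mistaken for jumps. Jacod and Reiss (2014) obtain lower bounds for integrated volatility by letting small jumps imitate a diffusion, and Liu (2026) makes this imitation exact at the sampling times. Those bounds concern one period and highly active jumps. Ours concern a regression coefficient, use only large jumps of finite activity, and hold for any number of days.

We borrow the embedding of jumps in Brownian motion (Monroe, 1978), the exploding clock of Dudley (1977), and square-root stopping boundaries (Shepp, 1967). The estimator uses a small-error expansion in the spirit of Chesher (1991), realized kernels (Barndorff-Nielsen et al., 2008), and Appell functions (Novikov and Shiryaev, 2007). The cubic martingale identity also underlies realized skewness (Neuberger, 2012).

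Section 2 defines the model, and Section 3 gives the indistinguishable pairs. Section 4 constructs the estimator and states the minimax theorem. Section 5 concludes, and the Appendix contains the proofs.

## 2 Semiparametric contagion models

Market 1 is the recipient and market 2 is the source. Their sessions alternate on a periodic schedule, and we rescale time so that each session has length one. On day $i$, the source trades on $[t_i,t_i+1]$, and the recipient then trades on $[t_i',t_i'+1]$.

Let $IV_i$, $JV_i^+$ and $JV_i^-$ be the integrated volatility and the sums of squared positive and negative jumps in the source session. Let $OV_i$ be the recipient's squared close-to-open return ending at $t_i'$, and $V_i$ its next squared open-to-close return.

**Definition 1.** The log-prices follow a contagion model if $dX_{lt}=\sigma_{lt}dB_{lt}+dQ_{lt}$ for $l=1,2$, where $B_l$ is an $(\mathcal F_t)$-Brownian motion and $Q_l$ is the sum of the jumps, and

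$$
E\left[\int_{t_i'}^{t_i'+1}\sigma_{1t}^2dt\,\Big|\,\mathcal F_{t_i'}\right]=G_i+\kappa OV_i+\alpha IV_i+\beta_+JV_i^++\beta_-JV_i^- \tag{2.1}
$$

for some $\mathcal F_{t_i}$-measurable $G_i$.

The recursion in Theorem 1 of Oh and Kim (2021) has this form. There $G_i$ collects the intercept, the GARCH lag and the recipient's own variations, and $(\alpha,\beta_+,\beta_-)$ is a fixed multiple of their $(\alpha^g_{12},\beta^g_{12+},\beta^g_{12-})$. Own-market terms of HAR type (Corsi, 2009) are also covered. As in their estimation theory, the drifts are zero. We write $\beta=\beta_+$. Results for $\beta_-$ follow by changing the sign of $X_2$.

Each session is observed at $m+1$ equally spaced times. Opening and closing prices are exact, and the other prices carry additive noise. Suppressing the day, we write the source returns as

$$
y_k=\xi_k+J_k+\zeta_k,\qquad \zeta_k=\epsilon_k-\epsilon_{k-1},\qquad k=1,\dots,m,
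$$

where $\xi_k$ and $J_k$ are the continuous and jump increments and $\epsilon_0=\epsilon_m=0$. Bold letters denote the corresponding vectors. Put

$$
\ell=\lceil\sqrt m\rceil,\qquad w(k)=\min\{1,(2-|k|/\ell)_+\},\qquad W=(w(j-k))_{j,k\le m},
$$

$$
\mathcal E=\boldsymbol\xi^\top W\boldsymbol\xi+2\boldsymbol\xi^\top W\mathbf J-IV.
$$

Thus $\mathcal E$ is the error of a noise-free realized kernel, with products of two jumps left out. We write $\|\cdot\|_p$ for the $L^p$ norm. Constants $c,C>0$ do not depend on $n$ or $m$.

**Assumption 1.** For a constant $K\ge2$ and $p\in\{2,4\}$, the following hold.

(a) $\alpha,\beta_\pm,\kappa\in[0,K]$ and $\sup_{l,t}E\sigma_{lt}^4\le K$.

(b) The jumps of each market form an $(\mathcal F_t)$-Poisson random measure on its sessions. The compensator is deterministic and the same every day, with jump rate and absolute jump sizes at most $K$. Source jumps have absolute size at least 1, and the expected number of each sign per session is at least $1/K$.

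(c) The noise variables are independent of each other and of $\mathcal F_\infty$. Those of the source have a common unknown law with mean zero and support in $[-1/10,1/10]$.

(d) A proxy $\hat G_i$ is available at time $t_i$. For an unknown constant $c_0$ and all $i$,

$$
\|G_i-\hat G_i-c_0\|_p\le K(m^{-1/4}+n^{-1/2}),\qquad \|\mathcal E_i\|_p\le Km^{-1/4}.
$$

We denote this class by $\mathcal P_p$. Note that $\mathcal P_4\subset\mathcal P_2$.

**Remark 1.** The moment bound in (a) is part of Assumption 1(c) of Oh and Kim (2021). With $p=2$, part (d) asks for the order of accuracy in their Assumption 1(e) and Lemma 1(d). The bounds on jump sizes and noise are additional restrictions. They require the smallest source jump to be at least ten times the largest noise. Leverage is allowed, and volatility need not be stationary. As usual in minimax theory, members of the class may depend on $n$ and $m$.

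## 3 Indistinguishable models

For $\alpha,\beta\ge0$, not both zero, let $r_m=r_m(\alpha,\beta)$ be given by the table in Section 1.

**Theorem 1.** *Fix $\alpha,\beta,\kappa\ge0$ with $(\alpha,\beta)\ne(0,0)$. There are $K$, $m_0$ and $c\in(0,1)$ such that, for each $m\ge m_0$, two models in $\mathcal P_4$ have the following properties.*

*(a) Both have the given $\alpha$ and $\kappa$, i.i.d. days, constant jump intensities, constant $G_i$, and $\hat G_i=0$.*

*(b) Their coefficients of $JV^+$ are $\beta$ and $\beta'$, with $|\beta-\beta'|=cr_m$.*

*(c) The source's efficient prices at all observation times and the recipient's entire price path have the same joint law in both models.*

The data are therefore identically distributed for every $n$ and any common independent noise.

The models in Theorem 1 have no GARCH lag. The next result allows any persistence and retains the recursions of both markets. It uses the notation of Oh and Kim (2021), in which $\alpha_2^g$ and $\beta^g_{2-}$ are the source's coefficients on its own integrated volatility and negative jump variation.

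**Theorem 2.** *For every large $m$ there is a law $F_m$ on $(-\infty,0)$, with $\int|x+1|^8F_m(dx)\le Cm^{-2}$, for which the following holds. Take a contagion GARCH-Itô model with zero drifts, nonnegative parameters, negative source jumps of law $F_m$, and*

$$
\beta^g_{12-}=m^{-1/2}\alpha^g_{12},\qquad \beta^g_{2-}=m^{-1/2}\alpha^g_2. \tag{3.1}
$$

*There is a second jump-diffusion, with Poisson jumps of deterministic periodic intensity, whose efficient prices at the observation times have the same law. It satisfies both daily recursions with $\beta^g_{12-}=\beta^g_{2-}=0$ and all other slopes unchanged. If the first model satisfies Assumption 1(b), (c) and (e) of Oh and Kim (2021) uniformly in $m$, so does the second.*

**Remark 2.** Switching from one model of Theorem 1 to the other at any date produces a structural break of size $cr_m$. Every test rejects with the same probability as when there is no break, however long the two samples are.

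Similarly, if $\alpha^g_{12}>0$ is fixed, no test of $\beta^g_{12-}=0$ separates the two models of Theorem 2. The root-$n$ error of an estimator of $\beta^g_{12-}$ can have a centered normal limit along both sequences only if $n/m\to0$.

## 4 Estimation procedure

### 4.1 Choice of the instrument

Suppose that a sampling interval contains a jump $J>0$ and a continuous martingale increment $\xi$ with integrated variance $\tau$. The market transmits $\alpha\tau+\beta J^2$, whereas the return $x=J+\xi$ suggests $\beta x^2$. We weight the discrepancy by a smooth function $\psi$ that equals $x^\theta$ near the possible jump sizes. With $\Lambda=\alpha-\beta(1+2\theta)$, the proof of Lemma 5 shows that

$$
E\big[\{\alpha\tau-\beta(x^2-J^2)\}\psi(x)\big]
=\Lambda J^\theta E\xi^2+\frac\theta3\{\Lambda+\beta(1-\theta)\}J^{\theta-1}E\xi^3+O(E\tau^2). \tag{4.1}
$$

Under Assumption 1(a), these three terms can be of order $m^{-1/2}$, $m^{-3/4}$ and $m^{-1}$. If $\beta=0<\alpha$, no exponent removes the first term. If $\beta>0$, the exponent

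$$
\theta^*=\frac{\alpha-\beta}{2\beta}
$$

removes it. The second term then vanishes as well when $\theta^*\in\{0,1\}$, that is, when $\beta\in\{\alpha,\alpha/3\}$.

### 4.2 Estimation of the jump coefficient

We first correct powers of a return for noise. Let $k_0=\lceil K^2/2\rceil+3$. For $r\in[-1/2,K^2/2+2]$, define

$$
\hat\varphi(s)=\frac1{n(m-2)}\sum_{i=1}^n\sum_{k=2}^{m-1}\cosh\big(sy_{i,k}\mathbf 1\{|y_{i,k}|\le0.3\}\big),
$$

$$
\hat A_r(y)=\frac1{\Gamma(k_0-r)}\int_0^\infty s^{k_0-r-1}(-\partial_s)^{k_0}\left\{\frac{e^{-sy}}{\hat\varphi(s)}\right\}ds .
$$

Call a source return large if its absolute value exceeds $1/2$. Let $q_i$ indicate that day $i$ has no large return. Let $a_i$ indicate that it has exactly one, with index $T_i\in\{2,\dots,m-1\}$ and value $\tilde y_i\in(1/2,K+1]$. On such a day, let $\hat L_i$ be the sum $\sum_{k\le T_i-2}w(T_i-k)y_{i,k}$ clipped to $[-1,1]$. Put

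$$
U_i=V_i-\hat G_i-\kappa OV_i-\alpha\,\mathbf y_i^\top W\mathbf y_i .
$$

For a set $I$ of days, let $\bar U_I=\sum_Iq_iU_i/\sum_Iq_i$ and

$$
\hat\beta_I(\theta)=\alpha+\frac{\sum_Ia_i\{(U_i-\bar U_I)\hat A_\theta(\tilde y_i)+2\alpha\hat L_i\hat A_{\theta+1}(\tilde y_i)\}}{\sum_Ia_i\hat A_{\theta+2}(\tilde y_i)}.
$$

A ratio with zero denominator is set to zero. With $I_1$ and $I_2$ the first and second halves of the sample, the estimator is

$$
\hat\beta=\hat\beta_{I_2}(\hat\theta),\qquad \hat\theta=\frac{\alpha}{2\max\{\hat\beta_{I_1}(0),1/K\}}-\frac12 .
$$

**Theorem 3.** *Suppose that $\alpha$ and $\kappa$ are known, and let $n,m\to\infty$ at any relative speed. Uniformly over $\mathcal P_p$,*

$$
\hat\beta-\beta=O_p(n^{-1/2}+m^{-1/2}).
$$

*Uniformly over the models in $\mathcal P_p$ with $\beta\ge1/K$,*

$$
\hat\beta-\beta=O_p\big(n^{-1/2}+|\beta-\alpha|\,|3\beta-\alpha|\,m^{-3/4}+m^{1/p-5/4}\big).
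$$

*Both bounds remain valid if $\alpha$ and $\kappa$ are replaced by uniformly root-$n$ consistent estimators with values in $[0,K]$, computed from $I_1$.*

The last term is $m^{-3/4}$ for $p=2$ and $m^{-1}$ for $p=4$. Hence $p=4$ is needed only for the fastest rate.

**Theorem 4.** *Fix $\alpha,\beta_0,\kappa\ge0$ with $(\alpha,\beta_0)\ne(0,0)$, and let $K$ be large enough. Let $\mathcal N$ consist of the models in $\mathcal P_4$ with these $\alpha$ and $\kappa$ and with $|\beta-\beta_0|\le n^{-1/2}+m^{-1/4}$. Put $\varrho=n^{-1/2}+r_m(\alpha,\beta_0)$. For all $n$ and all large $m$,*

$$
\inf_{\tilde\beta}\sup_{P\in\mathcal N}P(|\tilde\beta-\beta|\ge c\varrho)\ge\frac14,
$$

*where the infimum is over all estimators. As $n,m\to\infty$, we have $\hat\beta-\beta=O_p(\varrho)$ uniformly over $\mathcal N$.*

**Remark 3.** The radius of $\mathcal N$ is the error bound of Oh and Kim (2021). Theorem 4 thus describes how much of the uncertainty left by that bound can be resolved under Assumption 1.

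## 5 Conclusions

Under Assumption 1, and with $\alpha$ and $\kappa$ known or root-$n$ estimable, the discretization term $m^{-1/4}$ for a jump channel can be lowered to $m^{-1/2}$, $m^{-3/4}$ or $m^{-1}$, and no further. The exponent is determined by the ratio of the jump channel to the integrated volatility channel. The hardest case is the absence of jump contagion, which is the usual null hypothesis.

The lower bounds do not apply to procedures that take the full parametric diffusion as known. If an exact GARCH recursion with persistence bounded away from zero is imposed, we have proved only the obstruction in Theorem 2. Matching upper bounds for unbounded noise or arbitrarily small jumps are not established here.

## Appendix: Proofs

We abbreviate the Burkholder–Davis–Gundy inequality by BDG.

### A.1 Proof of Theorem 1

A *move* $S$ of scale $\eta\le1$ consists of a number $J_S\ge0$ and a stopping time $\tau_S$ of a Brownian motion $\tilde B$ started at $J_S$. We require $\tau_S$ to be no later than the exit from $(J_S-2\eta,J_S+2\eta)$, and write $x_S=\tilde B_{\tau_S}$.

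A *design* consists of:

- coefficients $\beta_\pm\ge0$;
- a set $\mathcal Z\subset\{1\le|z|\le2\}$ of at most five points, containing both signs, with rates $\mu(z)\in[1/5,2]$;
- at most four moves of scale $\eta$, with $J_S,x_S\in\mathcal Z\cup\{0\}$ and rates $\rho_S\ge0$ such that

$$
\rho:=\sum_S\rho_S\le1/100,\qquad \rho m\eta^4\le1. \tag{A.1}
$$

For $z\in\mathcal Z$, put $\nu(z)=\mu(z)+\sum_S\rho_S\{\mathbf 1(J_S=z)-P(x_S=z)\}$. Then $\nu(z)\ge0.19$.

A design generates a source session as follows. Start with a standard Brownian motion. Add independent Poisson events of type $z$ at rate $\nu(z)-2\sum_{S:J_S=z}\rho_S>0$, and of type $S$ at rate $2\rho_S$. At an event, the price jumps by $z$ or by $J_S$, respectively. Jumps of size $z$ thus have constant intensity $\nu(z)$.

If an event of type $S$ falls in the first half of a sampling interval, we run an independent copy of the move during the second half. When a fraction $u$ of that half has elapsed, the move has added

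$$
\tilde B_{\tau_S\wedge\{\eta^2u/(1-u)\}}-J_S \tag{A.2}
$$

to the price. The continuous part of the price is a martingale with spot variance at least 1. By Lévy's theorem it has the form $\int\sigma_2dB_2$.

The *apparent size* of an event is $x_S$ if its move is run, and its jump size otherwise. Events of apparent size $z$ have mean number $\mu(z)/m$ in each interval. On the grid, the price is therefore a Brownian motion plus an independent compound Poisson process with Lévy measure $\mu$.

**Lemma 1.** *For every design, $\sup_tE\sigma_{2t}^4\le C$ and $\|\mathcal E\|_4\le Cm^{-1/4}$. Each moment of $IV$ and $JV^\pm$ is bounded uniformly in $m$.*

**Proof of Lemma 1.** Differentiating the clock in (A.2) shows that a move contributes spot variance at most

$$
2m\eta^2(1+\tau_S/\eta^2)^2. \tag{A.3}
$$

Each moment of $\tau_S/\eta^2$ is bounded, and the number of moves in an interval is Poisson with mean $\rho/m$. Hence $E\sigma_{2t}^4\le C(1+\rho m\eta^4)\le C$. The variables $IV-1$ and $JV^\pm$ are compound Poisson sums, which gives their moment bounds.

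Let $N$ count the events in the session and $N_1$ the moves run. Then $N_1$ is Poisson with mean $\rho$ and independent of $N-N_1$. By (A.1),

$$
\|\eta N_1N\|_4+\|IV-1\|_4\le C\eta\rho^{1/4}\le Cm^{-1/4}.
$$

Split $\boldsymbol\xi=\boldsymbol\xi^0+\boldsymbol\xi^1$ into the standard Brownian increments and the moves. Then

$$
\mathcal E=(\boldsymbol\xi^{0\top}W\boldsymbol\xi^0-1)+2\boldsymbol\xi^{0\top}W(\mathbf J+\boldsymbol\xi^1)+\boldsymbol\xi^{1\top}W(\boldsymbol\xi^1+2\mathbf J)-(IV-1).
$$

The first term is a centered Gaussian quadratic form with variance at most $C\ell/m$. The second is conditionally Gaussian with variance at most $CN^2\ell/m$. The third is bounded by $C\eta N_1N$. All four terms therefore have $L^4$ norm at most $Cm^{-1/4}$. ∎

Let $\beta_z$ be $\beta_+$ or $\beta_-$ according to the sign of $z$. The mean amount transmitted by an event of apparent size $z\in\mathcal Z$ is

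$$
f(z)=\beta_zz^2+\frac1{\mu(z)}\sum_S\rho_Sd_S(z),\qquad
d_S(z)=E[\alpha\tau_S+\beta_+J_S^2-\beta_zz^2;\ x_S=z].
$$

**Lemma 2.** *Two designs with the same $\mathcal Z$, $\mu$ and $f$, and with $\alpha\sum_S\rho_SE[\tau_S;x_S=0]\le1$ and $J_S=0$ whenever $P(x_S=0)>0$, extend to models in $\mathcal P_4$ that satisfy Theorem 1(a) and (c).*

**Proof of Lemma 2.** Let $\mathcal O$ record the standard Brownian path and, for each interval, the number of events of each nonzero apparent size. It determines the source's grid returns and has the same law under both designs. For the first design, put

$$
H=2-\alpha\sum_S\rho_SE[\tau_S;x_S=0]+\alpha IV+\beta_+JV^++\beta_-JV^-\ge1,
$$

and define $H'$ likewise for the second. Let $N(z)$ count the events of apparent size $z$. Poisson marking gives

$$
E[H\mid\mathcal O]=E[H'\mid\mathcal O]=\bar H:=2+\alpha+\sum_{z\in\mathcal Z}N(z)f(z)\ge2 .
$$

Outside their own sessions, let both prices move as independent standard Brownian motions. The recipient has no jumps and is driven by an independent Brownian motion. Its spot variance is $1+\kappa OV$ in the first half of its session and

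$$
1+\kappa OV+2\,\Xi\,HH'/\bar H
$$

in the second half. Here $\log\Xi\sim N(-1/2,1)$ is drawn independently at midsession.

In the first model, $H$ comes from the source session, and $H'$ is drawn at midsession from its conditional law given $\mathcal O$, using fresh randomness. In the second model the roles are reversed. The left side of (2.1) is then $1+\kappa OV+H$ in the first model and $1+\kappa OV+H'$ in the second. Hence (2.1) holds in both, with constant $G_i$.

In both models, $H$ and $H'$ are conditionally independent given $\mathcal O$, so $(\mathcal O,H,H')$ has the same law. Repeating the construction independently across days gives (c). Assumption 1 follows from Lemma 1 and $\bar H\ge2$. ∎

**Proof of Theorem 1.** We take $\beta_-=0$ in the first design.

Consider first the case $\beta\in\{\alpha/3,\alpha\}$ with $\beta>0$. Let $\mathcal Z=\{-1,1\}$, $\mu\equiv1$ and $\eta=1$. The first design has one move, of rate $\rho=c'/m$ with $c'$ small. The move starts at zero and stops after two successive displacements of absolute size $1/2$. Then $P(x_S=\pm1)=1/4$ and $E[\tau_S;x_S=\pm1]=1/8$, so

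$$
f(\pm1)=\beta_\pm+\frac\rho4\Big(\frac\alpha2-\beta_\pm\Big).
$$

The second design has no moves and has $\beta'_\pm=f(\pm1)\ge0$. Since $\beta\ne\alpha/2$, Lemma 2 gives the result.

For the other two cases, let $\eta=m^{-1/4}\le1/3$ and $z_j=1+j\eta$. Take $\mathcal Z=\{-1,z_0,z_1,z_2,z_3\}$, $\mu(-1)=1$ and $\beta'_-=0$. Write $(u,J,v)$ for the move that starts at $J$ and stops on leaving $(u,v)$. Optional stopping of $\tilde B_t$, $\tilde B_t^2-t$ and $\tilde B_t^3-3t\tilde B_t$ yields

$$
\begin{aligned}
d_S(u)&=\frac{(J-u)(v-J)}{v-u}\Big\{\frac\alpha3(2v-J-u)+\beta(J+u)\Big\},\\
d_S(v)&=\frac{(J-u)(v-J)}{v-u}\Big\{\frac\alpha3(v+J-2u)-\beta(J+v)\Big\}.
\end{aligned} \tag{A.4}
$$

We use the four moves

$$
S_1=(z_0,z_1,z_2),\quad S_2=(z_1,z_2,z_3),\quad S_3=(z_0,z_1,z_3),\quad S_4=(z_0,z_2,z_3),
$$

and index their quantities by $j$. We claim that, for $\delta=cr_m$ with $c$ small, there are real numbers $\lambda_j$ such that

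$$
\sum_{j=1}^4\lambda_jd_j(z)=\delta\quad(z=z_0,\dots,z_3),\qquad \sum_{j=1}^4|\lambda_j|\le\frac1{100}. \tag{A.5}
$$

If $\beta=0$, then $d_1$ and $d_2$ equal $\alpha\eta^2/2$ at their endpoints. We may take $\lambda_1=\lambda_2=2c/\alpha$ and $\lambda_3=\lambda_4=0$.

Suppose that $\beta>0$ and $\beta\notin\{\alpha/3,\alpha\}$. All values in (A.4) are $O(\eta)$. For large $m$, both $|d_1(z_2)|$ and $|d_2(z_1)|$ are at least $\beta\eta/2$. The equations at $z_2$ and $z_1$ involve only $\lambda_1$ and $\lambda_2$, respectively, so $\lambda_1,\lambda_2=O(\delta/\eta)$.

The equations at $z_0$ and $z_3$ now form a linear system for $(\lambda_3,\lambda_4)$ with right side $O(\delta)$. For $S_3$ and $S_4$, the prefactor in (A.4) is $2\eta/3$. The two expressions in braces sum to $3\eta(\alpha-\beta)$, and the first has slope $\beta-\alpha/3$ in $J$. Therefore

$$
d_3(z_0)d_4(z_3)-d_4(z_0)d_3(z_3)=\frac49\eta^4(\beta-\alpha)(3\beta-\alpha).
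$$

Cramer's rule gives $\lambda_3,\lambda_4=O(\delta/\eta^3)=O(c)$, which proves (A.5).

Give the first design the coefficient $\beta$ and the rates $\lambda_j^+=\max(\lambda_j,0)$. Give the second the coefficient $\beta+\delta$ and the rates $\lambda_j^-=\max(-\lambda_j,0)$. In both, for $z=z_0,\dots,z_3$, let

$$
\mu(z)=z^{-2}\Big\{1-\sum_j\lambda_j^-(J_j^2-z^2)P(x_j=z)\Big\}\in[1/5,2].
$$

Condition (A.1) holds. If $f$ and $f'$ belong to the two designs, then

$$
\mu(z)\{f(z)-f'(z)\}=-\delta z^2\mu(z)+\sum_j\lambda_jd_j(z)-\delta\sum_j\lambda_j^-(J_j^2-z^2)P(x_j=z)=0 .
$$

Also $f(-1)=f'(-1)=0$, so Lemma 2 applies. ∎

### A.2 Proof of Theorem 2

Let $\delta=m^{-1/2}$. Start $\tilde B$ at $-1$ and put $\tau=\inf\{t:t=\delta\tilde B_t^2\}$. This time precedes the first zero of $\tilde B$. By BDG,

$$
\|\tau\wedge t\|_4\le\delta\|\tilde B_{\tau\wedge t}\|_8^2\le2\delta(1+C\|\tau\wedge t\|_4).
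$$

For large $m$, it follows that $\|\tau\|_4\le4\delta$ and $\|\tilde B_\tau+1\|_8\le Cm^{-1/4}$. Let $F_m$ be the law of $\tilde B_\tau$. Realize each negative source jump of the first model as $\tilde B_\tau$ for an independent copy of $\tilde B$.

The second model coincides with the first outside the source sessions. Within each sampling interval of the source, it proceeds in three stages of equal length.

1. Reveal the interval's negative jump times at triple speed, and let the source price jump by $-1$ at each.
2. Run the attached Brownian motions from $-1$ to $\tilde B_\tau$, using the clock (A.2) with $\eta^2=\delta$.
3. Reveal all remaining drivers at triple speed, and replay the first model's continuous increments in both markets and its positive source jumps.

The remaining drivers are independent of the negative jumps and the attached paths. The replayed continuous parts are therefore martingales in the new filtration, and the jumps are Poisson with periodic intensity.

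At observation times the two models have equal prices. The second filtration then contains, in addition, only the paths attached to past jumps. These do not alter conditional expectations of future quantities.

Let primes denote the second model. Since $\tau=\delta\tilde B_\tau^2$,

$$
IV_i'=IV_i+\delta JV_i^- .
$$

Positive jump variations, overnight returns and the recipient's sessions are unchanged. By (3.1), the two terms in $IV_i$ and $JV_i^-$ in either recursion combine into a single term in $IV_i'$. The source's conditional expected integrated volatility rises by the constant $\delta E[JV^-]$, which changes only its intercept.

Stage 3 multiplies spot variances by three. In stage 2, the bound (A.3), up to a constant, and $\|\tau/\delta\|_4\le4$ give $E\sigma_{2t}'^4\le Cm\delta^2=C$. Finally,

$$
\|IV_i'-IV_i\|_4\le Cm^{-1/2},\qquad \|(JV_i^-)'-JV_i^-\|_2\le Cm^{-1/4}.
$$

These bounds transfer the moment conditions (b) and (c) of Oh and Kim, and their accuracy condition (e) for the same realized measures. ∎

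### A.3 Proof of Theorem 3

Let $\zeta$ be the difference of two independent source noise variables. It is symmetric and $|\zeta|\le1/5$. Put $\varphi(s)=E\cosh(s\zeta)$, and define $A_r$ as $\hat A_r$ with $\varphi$ in place of $\hat\varphi$.

**Lemma 3.** *Uniformly in $r\in[-1/2,K^2/2+2]$, the function $A_r$ and each of its derivatives are bounded on $[1/4,K+1]$. Moreover, $EA_r(x+\zeta)=x^r$ for $x\ge1/2$, and*

$$
\sup_r\sup_{1/2\le y\le K+1}|\hat A_r(y)-A_r(y)|=O_p(n^{-1/2}+m^{-1}).
$$

**Proof of Lemma 3.** We have $\varphi\ge1$ and $|\varphi^{(j)}|\le\varphi$, and likewise for $\hat\varphi$. Each derivative of $1/\varphi$ and $1/\hat\varphi$ is therefore bounded, which proves the first claim. Since $Ee^{-s\zeta}=\varphi(s)$,

$$
EA_r(x+\zeta)=\frac1{\Gamma(k_0-r)}\int_0^\infty s^{k_0-r-1}x^{k_0}e^{-sx}ds=x^r .
$$

For $j\le k_0$, let $h(y)=\partial_s^j\cosh(sy\mathbf 1\{|y|\le0.3\})$. Then $|h|\le e^{0.3s}$. Taylor's formula for $|\xi_k|\le0.1$, and boundedness otherwise, give

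$$
|h(y_k)-h(\zeta_k)-h'(\zeta_k)\xi_k|\le C(1+s)^2e^{0.3s}(\xi_k^2+\mathbf 1\{J_k\ne0\}).
$$

The linear term has mean zero given earlier days, and the last factor has mean at most $C/m$. Centering each daily average at its conditional mean, we obtain

$$
E|\hat\varphi^{(j)}(s)-\varphi^{(j)}(s)|\le C(1+s)^2e^{0.3s}(n^{-1/2}+m^{-1}).
$$

Apply Leibniz's rule to $1/\hat\varphi-1/\varphi=(\varphi-\hat\varphi)/(\varphi\hat\varphi)$. The supremum in the lemma is then at most

$$
C\int_0^\infty(1+s)^{k_0}e^{-s/2}\sum_{j\le k_0}|\hat\varphi^{(j)}(s)-\varphi^{(j)}(s)|\,ds .
$$

Taking expectations finishes the proof. ∎

We now fix a day. Let $E_0$ denote expectation given $\mathcal F_{t_i}$ and all earlier noise. Let $\mathcal H_k$ be generated by $\mathcal F_{t_i+k/m}$, the noise of earlier sessions, and all jumps of the current source session.

A Brownian motion and a Poisson random measure with deterministic compensator, relative to the same filtration, are independent, and their joint future increments are independent of the past (Ikeda and Watanabe, 1989, Theorem II.6.3). The continuous part of the source price thus remains a martingale when its jumps are revealed in advance. In particular, the $\xi_k$ are $(\mathcal H_k)$-martingale differences.

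Let $\tau_k$ be the integrated variance over interval $k$. By BDG and Assumption 1(a),

$$
\sum_kE\xi_k^4\le C\sum_kE\tau_k^2\le\frac Cm,\qquad \Big\|\sum_kc_k\xi_k\Big\|_4\le Cm^{-1/4}, \tag{A.6}
$$

whenever the $c_k\in[-1,1]$ are deterministic and at most $4\ell$ of them are nonzero.

The same independence property for the recipient shows that $V$ is the right side of (2.1), plus a constant, plus a variable $D$ with $\|D\|_2\le C$. This $D$ has mean zero given $\mathcal F_{t_i'}$ and all noise. The estimator does not change when one constant is added to every $U_i$. With $g=G-\hat G-c_0$, we may therefore write

$$
U=g+D+\beta JV^++\beta_-JV^--\alpha\Big(\mathcal E+\mathbf J^\top W\mathbf J+2\sum_j\epsilon_jv_j+\boldsymbol\zeta^\top W\boldsymbol\zeta\Big). \tag{A.7}
$$

Here summation by parts gives

$$
v_j=\sum_k\{w(k-j)-w(k-j-1)\}(\xi_k+J_k),\qquad
\boldsymbol\zeta^\top W\boldsymbol\zeta=\frac2\ell\sum_j\epsilon_j(\epsilon_{j+\ell}-\epsilon_{j+2\ell}),
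$$

with $\epsilon_j=0$ outside $1\le j<m$. The coefficients in $v_j$ are bounded by $1/\ell$ and vanish unless $\ell\le|k-j|\le2\ell$.

Let $N$ be the number of source jumps. The jump parts of the $v_j$ have squared sum at most $CN^2/\ell$. By (A.6), the squared sum of their continuous parts has $L^2$ norm at most $Cm\ell^{-2}m^{-1/2}$. Since the noise is bounded, centered and independent,

$$
\Big\|\Big(\sum_jv_j^2\Big)^{1/2}\Big\|_4+\Big\|\sum_j\epsilon_jv_j\Big\|_4\le Cm^{-1/4},\qquad \|\boldsymbol\zeta^\top W\boldsymbol\zeta\|_2\le C. \tag{A.8}
$$

In particular, $\|U\|_2\le C$.

Let $q^*$ indicate that the session has no jump. Let $a^*$ indicate that it has exactly one, which is positive and lies in one of the intervals $2,\dots,m-1$. Let $\mathcal B$ be the event that some $|\xi_k|$ exceeds $1/4$ or some interval contains at least two jumps.

Outside $\mathcal B$, a return is at most $0.45$ in absolute value if its interval has no jump, and at least $0.55$ otherwise. Hence $a=a^*$ and $q=q^*$ there. Put $\Delta=n^{-1/2}+m^{1/p-5/4}$ and $\chi=\max(a,q,a^*,q^*)$.

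**Lemma 4.** *We have $P(\mathcal B)\le C/m$ and $E[\chi\mathbf 1_{\mathcal B}(1+|U-D|)]\le C\Delta$.*

**Proof of Lemma 4.** Let $N'$ count the jumps that share their interval with another jump, and $N''$ the intervals with $|\xi_k|>1/4$. The Poisson property and (A.6) give $EN'+EN''\le C/m$, which bounds $P(\mathcal B)$. By Hölder's inequality,

$$
\|Z\|_p\le C(m^{-1/4}+n^{-1/2})\quad\text{implies}\quad E[|Z|\mathbf 1_{\mathcal B}]\le C\Delta. \tag{A.9}
$$

This handles $g$, $\mathcal E$ and $\sum_j\epsilon_jv_j$ in (A.7). The term $\boldsymbol\zeta^\top W\boldsymbol\zeta$ is independent of $\mathcal B$.

The jump terms are bounded by $C(N+\Pi)$, where $\Pi$ counts the pairs of jumps fewer than $2\ell$ intervals apart. An interval with exactly one jump and $|\xi_k|\le1/4$ has a large return. Thus $\chi=1$ implies $N\le1+N'+N''$, and $E[\chi\mathbf 1_{\mathcal B}N]\le C/m$.

Counting pairs of distinct close pairs, whether disjoint or overlapping, gives $E\Pi(\Pi-1)\le C(\ell/m)^2$. Since $\Pi\le1+\Pi(\Pi-1)$, we get $E[\Pi\mathbf 1_{\mathcal B}]\le C/m$. ∎

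On $\{a^*=1\}$, let $T$ be the interval of the jump, and write $J=J_T$, $\xi=\xi_T$, $\tau=\tau_T$ and $x=J+\xi$. Put $\pi=Eq^*$ and $\pi_r=E[a^*J^r]$. These numbers are the same every day and are bounded away from zero for large $m$. Define

$$
\Phi=a\{UA_\theta(\tilde y)+2\alpha\hat LA_{\theta+1}(\tilde y)-(\beta-\alpha)A_{\theta+2}(\tilde y)\}.
$$

Below, $R(b)$ denotes a variable whose absolute value is dominated by a variable that is free of $\theta$ and has mean at most $Cb$.

**Lemma 5.** *If $\theta\in[-1/2,K^2/2]$ is known at the opening of the source session, then*

$$
\begin{aligned}
E_0q&=\pi+R(\Delta),\qquad E_0[qU]=\pi g+R(\Delta),\\
E_0[aA_\theta(\tilde y)]&=\pi_\theta+\theta(1-\theta)R(m^{-1/2})+R(\Delta),\\
E_0[aA_{\theta+2}(\tilde y)]&=\pi_{\theta+2}+R(m^{-1/2}),\\
E_0\Phi&=\pi_\theta g+\Lambda R(m^{-1/2})+\theta(1-\theta)R(m^{-3/4})+R(\Delta).
\end{aligned}
$$

**Proof of Lemma 5.** The variable $D$ contributes nothing to these expectations. By Lemma 4, we may discard $\mathcal B$ and integrate out the noise. On a day without jumps, (A.7) then leaves $g-\alpha\mathcal E$. We restore $\mathcal B$ by (A.9). Since

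$$
\mathcal E=\sum_k\Big[\xi_k^2-\tau_k+2\xi_k\Big\{\sum_{j<k}w(k-j)\xi_j+(W\mathbf J)_k\Big\}\Big] \tag{A.10}
$$

is a sum of $(\mathcal H_k)$-martingale differences, the first line follows.

Fix a smooth cutoff that equals one on $[3/4,K+1/4]$ and is supported in $(1/2,K+1/2)$. Let $\psi(x)$ be $x^\theta$ times this cutoff. Then

$$
|\psi(J+\xi)-\psi(J)-\psi'(J)\xi|\le C|\theta(1-\theta)|\xi^2+C|\xi|\mathbf 1\{|\xi|>1/4\}. \tag{A.11}
$$

By (A.6), $E[a^*(\xi^4+\tau^2)]\le C/m$. The second line follows from Lemma 3 and (A.11). The third follows in the same way with exponent $\theta+2$.

Consider the last line. Put $L=\sum_{k\le T-2}w(T-k)\xi_k$. A jump in interval $k$ is independent of the past and has probability at most $K/m$. Summing over $k$ and using (A.6), we find

$$
\|a^*L\|_4\le Cm^{-1/4},\qquad \|a^*\xi_{T-1}\|_2\le Cm^{-1/2}.
$$

We integrate out the noise on $\{a^*=1\}\setminus\mathcal B$, where $\tilde y=x+\epsilon_T-\epsilon_{T-1}$.

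- Each product in $\boldsymbol\zeta^\top W\boldsymbol\zeta$ contains a centered factor independent of $\tilde y$ and of the other factor, so it contributes zero.
- The sum $\sum_j\epsilon_jv_j$, multiplied by $A_\theta(\tilde y)$, contributes $\sum_{j=T-1}^Tv_j\phi_j(x)$. Here $\phi_j(x)$ is $E[\epsilon_jA_\theta(x+\epsilon_T-\epsilon_{T-1})]$ times the cutoff, and it has bounded derivatives.
- Before clipping, $\hat L-L$ is centered, bounded by $1/5$, and independent of $(\epsilon_{T-1},\epsilon_T)$. Clipping is inactive when $|L|\le4/5$. The noise mean of $\hat L$ is thus $L+O(L^4)$.

We restore $\mathcal B$ by (A.8) and (A.9). Up to $R(\Delta)$, the quantity $E_0\Phi$ equals

$$
E_0\Big[a^*\Big(\{g-\alpha\mathcal E+(\beta-\alpha)(J^2-x^2)+2\alpha Lx\}\psi(x)-2\alpha\sum_{j=T-1}^Tv_j\phi_j(x)\Big)\Big].
$$

The summands of $\mathcal E$ and $v_j$ with $k>T$ vanish on conditioning on $\mathcal H_T$. The summand of $v_j$ with $k=T$ is zero, and that of (A.10) is $x^2-J^2-\tau+2\xi(L+\xi_{T-1})$. Let a superscript $<$ denote the sum over $k<T$, and put $Z=g-\alpha\mathcal E^<+2\alpha JL$. The expression in large parentheses may then be replaced by

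$$
Z\psi(x)+\{\alpha\tau-\beta(x^2-J^2)\}\psi(x)-2\alpha\xi_{T-1}\xi\psi(x)-2\alpha\sum_{j=T-1}^Tv_j^<\phi_j(x). \tag{A.12}
$$

For the first term, $E[a^*Z\mid\mathcal H_0]=a^*g$. Also $a^*\mathcal E^<$ is a conditional expectation of $a^*\mathcal E$, so $\|a^*Z\|_p\le C(m^{-1/4}+n^{-1/2})$. If $p'$ is conjugate to $p$, then

$$
E[a^*|\xi|^{p'}\mathbf 1\{|\xi|>1/4\}]\le CE[a^*\xi^4]\le C/m .
$$

The term linear in $\xi$ in (A.11) has mean zero given $\mathcal H_{T-1}$. By Hölder's inequality, the first term of (A.12) contributes $\pi_\theta g+\theta(1-\theta)R(m^{-3/4})+R(\Delta)$.

For the second term, Taylor's formula gives, with $\psi$ and its derivatives on the right evaluated at $J$,

$$
\begin{aligned}
\tau\psi(x)&=\tau\psi+\tau\xi\psi'+O(\tau\xi^2),\\
(x^2-J^2)\psi(x)&=2J\psi\,\xi+(\psi+2J\psi')\xi^2+(\psi'+J\psi'')\xi^3+O(\xi^4).
\end{aligned}
$$

By Itô's formula, $\xi$, $\xi^2-\tau$ and $\xi^3-3\tau\xi$ have mean zero given $\mathcal H_{T-1}$. Substituting the derivatives of $J^\theta$ proves (4.1) conditionally on $\mathcal H_{T-1}$. We have $E[a^*\xi^2]\le Cm^{-1/2}$ and $E[a^*|\xi|^3]\le Cm^{-3/4}$. This term therefore contributes $\Lambda R(m^{-1/2})+\theta(1-\theta)R(m^{-3/4})+R(m^{-1})$.

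Each remaining term has the form $Z'h(\xi)$, where $h$ is determined by $\mathcal H_0$ and has a bounded second derivative. The variable $Z'$ is $\mathcal H_{T-1}$-measurable and centered given $\mathcal H_0$. It satisfies $\|a^*Z'\|_2\le Cm^{-1/2}$, which for $v_j^<$ follows from $E[a^*(v_j^<)^2]\le\ell^{-2}E[IV]$. The constant and linear parts of $h$ contribute zero. The rest has mean absolute value at most $C\|a^*Z'\|_2\|a^*\xi^2\|_2\le C/m$. ∎

**Proof of Theorem 3.** Let $I$ be either half of the sample, with $\theta$ known before it starts. The five statistics in Lemma 5 have bounded second moments. After centering by $E_0$, they are martingale differences across days, so their averages are $O_p(n^{-1/2})$.

The average $\bar g$ of the $g_i$ is $O_p(m^{-1/4}+n^{-1/2})$, and Lemma 5 gives $\bar U_I=\bar g+O_p(\Delta)$. With $A$ in place of $\hat A$,

$$
\hat\beta_I(\theta)-\beta=\frac{\sum_I\Phi_i-\bar U_I\sum_Ia_iA_\theta(\tilde y_i)}{\sum_Ia_iA_{\theta+2}(\tilde y_i)}.
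$$

After division by $|I|$, the denominator is $\pi_{\theta+2}+o_p(1)$, and the terms $\pi_\theta\bar g$ in the numerator cancel. By Lemma 3, using $\hat A$ adds $O_p(\Delta)$. Thus

$$
\hat\beta_I(\theta)-\beta=O_p\big(|\Lambda|m^{-1/2}+|\theta(1-\theta)|m^{-3/4}+\Delta\big). \tag{A.13}
$$

This proves the first bound, both for $\hat\beta$ and for $\hat\beta_{I_1}(0)$.

If $\beta\ge1/K$, it follows that $\hat\theta-\theta^*=O_p(n^{-1/2}+m^{-1/2})$. At $\theta=\hat\theta$ we have $\Lambda=2\beta(\theta^*-\hat\theta)$. Moreover,

$$
\theta^*(1-\theta^*)=\frac{(\alpha-\beta)(3\beta-\alpha)}{4\beta^2}.
$$

Substitution in (A.13) proves the second bound.

For given $\theta$, the estimator is affine in the values used for $(\alpha,\kappa)$, with slopes $O_p(1)$ uniformly in $\theta$. Root-$n$ errors in these values therefore change both the estimator and $\hat\theta$ by $O_p(n^{-1/2})$. Since $\hat\theta$ still depends only on $I_1$, the last claim follows. All constants depend only on $K$, which gives uniformity. ∎

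### A.4 Proof of Theorem 4

The pair in Theorem 1 at $\beta_0$ belongs to $\mathcal N$, and its data laws coincide. Under one of the two models, any estimator errs by at least $cr_m/2$ with probability at least $1/2$.

For the term $n^{-1/2}$, take the design with $\mathcal Z=\{-1,1\}$, $\mu\equiv1$, $\beta_-=0$ and no moves. Complete it as in Lemma 2, pairing it with itself. Then $H=H'=\bar H=2+\alpha+\beta JV^+$, and the data depend on $\beta$ only through the variables $\Xi H$.

Given $\mathcal O$, the variable $\log(\Xi H)$ is normal with variance one and mean $\log H-1/2$. The Kullback–Leibler divergence between the data laws at $\beta_0$ and $\beta_0+cn^{-1/2}$ is therefore at most $c^2E(JV^+)^2$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. Under one of these models, any estimator errs by at least $cn^{-1/2}/2$ with probability at least $1/4$. Taking the larger of the two separations proves the lower bound.

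For the upper bound, use the first part of Theorem 3 if $\beta_0=0$. Otherwise take $K\ge2/\beta_0$ and use the second part with $p=4$. If $\beta_0\in\{\alpha/3,\alpha\}$, then on $\mathcal N$,

$$
|\beta-\alpha|\,|3\beta-\alpha|\,m^{-3/4}\le C(n^{-1/2}+m^{-1}),
$$

which gives the remaining rate. ∎
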